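\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[top=1in,right=1.25in,left=1.25in,bottom=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\toD}{\stackrel{D}{\rightarrow}}
\newcommand{\toP}{\stackrel{p}{\rightarrow}}

\begin{document}

\title{Trimmed Residual Autocorrelations of Non-causal Stable Autoregressions: A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui, Wu and Fisher showed that when a non-causal autoregression with $\alpha$-stable noise is fitted by maximum likelihood, the sample autocorrelations of the trimmed residuals are asymptotically independent and normal. We give a short proof of this theorem for every $\alpha\in(0,2)$, with no symmetry condition on the noise or on the trimming. Dividing all residuals by one common factor removes the difficulty caused by non-causality. A counting argument and a second moment calculation then reduce the theorem to the classical case of bounded i.i.d.\ variables. The companion theorems on partial autocorrelations and rank correlations follow in a few more lines.
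\end{abstract}

\section{Introduction}

Autoregressive (AR) models with heavy-tailed noise are used for data with occasional very large values, such as network traffic (Resnick (1997)) and trading volumes (Andrews et al.\ (2009)). With non-Gaussian noise, a root of the AR polynomial inside the unit circle can be told apart from its reflection outside, so non-causal models are worth fitting; see Breidt et al.\ (1991). For $\alpha$-stable noise with $\alpha<2$, Andrews et al.\ (2009) proved that maximum likelihood estimates the AR coefficients at the rate $n^{1/\alpha}$, whether or not the model is causal.

Checking such a fit takes care, because ordinary residual autocorrelations do not have their usual normal limit (Lin and McLeod (2008)). For causal models, Lee and Ng (2010) recovered normality by trimming the residuals at two of their order statistics, and Bouhaddioui and Ghoudi (2012) built tests from residual empirical processes. Cui, Wu and Fisher (2012) carried both approaches over to non-causal models. Their main result, Theorem~\ref{thm:acf} below, gives the limit law of the trimmed residual autocorrelations.

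The only proof of that theorem known to us is theirs. It splits the residual error into three sums and bounds them with conditional moments of negative order, distinguishing cases according to which observation attains a given order statistic. It also takes several substantial steps from Lee and Ng (2010): Proposition~5.2, the estimates (5.22) and (5.23), the central limit theorem for trimmed innovations (Lemma~4.1), and the proof of the residual approximation (Lemma~4.2). We refer throughout to the arXiv version of Cui et al., and to the results of Lee and Ng as they are quoted there.

The proof given here uses none of these results. It rests on three observations. First, non-causality makes the error in the $t$-th residual depend on the $t$-th innovation, but with a coefficient that is the same for all $t$. Autocorrelations are scale invariant, so this term can be divided out. Second, the remaining error has a bound that is independent of the $t$-th innovation. A leave-one-out count then shows that only $o_p(\sqrt n)$ trimming decisions are affected. Third, innovations trimmed at their own order statistics are exchangeable, and one second moment calculation replaces sample quantiles by population quantiles. No negative moments, no convergence rate for sample quantiles and no limit theorem for the trimmed mean are needed.

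Several ingredients have earlier sources. The plan of comparing trimmed residuals with trimmed innovations, by using a fractional moment to count the innovations that lie within their own error of an order statistic, is due to Lee and Ng (2010) and Cui et al.\ (2012). The lag zero term is also separated from the others in the likelihood expansion of Andrews et al.\ (2009), where it is offset by a Jacobian. Our second moment calculation is of the kind made for permutation serial correlations by Wald and Wolfowitz (1943). Using such a bound to pass to an i.i.d.\ statistic is a standard method for rank tests; see H\'ajek (1961) and Hallin et al.\ (1985). Our contribution is the rescaling and the short route to the theorem that these tools then provide.

Section 2 states the results and the tests they justify, and the Appendix contains the proofs. The tests are those of Cui et al.\ (2012), where simulations can be found.

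\section{Theoretical Results}

\subsection{Preliminaries}

Let $\{Z_t\}$ be i.i.d.\ with a nondegenerate stable distribution function $F$ of exponent $\alpha\in(0,2)$. We use three standard properties of $F$ (see Zolotarev (1986)). It has a density bounded by a constant $L$. It satisfies $E|Z_1|^\delta<\infty$ for $0<\delta<\alpha$. Its support is the line or a half-line, so its quantiles are unique. By the last property and the Glivenko--Cantelli theorem, the $i$-th order statistic $Z_{(i)}$ of $Z_1,\ldots,Z_n$ converges almost surely to the $\lambda$-quantile of $F$ whenever $i/n\to\lambda\in(0,1)$.

Suppose that $\phi(z)=1-\phi_1z-\cdots-\phi_pz^p$ does not vanish for $|z|=1$. The strictly stationary solution of
\begin{equation}\label{eq:ar}
Y_t-\phi_1Y_{t-1}-\cdots-\phi_pY_{t-p}=Z_t
\end{equation}
is $Y_t=\sum_{j\in\mathbb Z}\psi_jZ_{t-j}$, where the Laurent coefficients $\psi_j$ of $1/\phi(z)$ decay geometrically as $|j|\to\infty$. For a correctly identified model, Theorem~3.2 of Andrews et al.\ (2009) provides maximum likelihood estimators $\hat\phi$ for which $n^{1/\alpha}(\hat\phi-\phi)$ converges in distribution; the skewness parameter there ranges over $(-1,1)$. This convergence is the starting point of Cui et al.\ (2012). We need only its consequence
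\begin{equation}\label{eq:rate}
\hat\phi-\phi=O_p(n^{-1/\alpha}),
\end{equation}
and from now on $\hat\phi$ may be any estimator with this property.

The residuals are $\hat Z_t=Y_t-\sum_{i=1}^p\hat\phi_iY_{t-i}$ for $1\le t\le n$. Fix $0<\lambda^L<\lambda^U<1$, let $i_L$ and $i_U$ be $n\lambda^L$ and $n\lambda^U$ rounded to integers in either direction, and put
\[
\hat\tau_t=\hat Z_t\,I\big(\hat Z_{(i_L)}<\hat Z_t<\hat Z_{(i_U)}\big).
\]
For $u,v\in\mathbb R^n$ and $0\le k<n$, write
\[
S_k(u,v)=\sum_{t=k+1}^n u_tv_{t-k}-\frac1{n-k}\Big(\sum_{t=k+1}^nu_t\Big)\Big(\sum_{t=k+1}^nv_{t-k}\Big).
\]
The lag $k$ autocorrelation of the trimmed residuals is $\hat\rho_k=S_k(\hat\tau,\hat\tau)/S_0(\hat\tau,\hat\tau)$. The following three theorems are numbered as in Cui et al.\ (2012).

\begin{theorem}\label{thm:acf}
Under (\ref{eq:ar}) and (\ref{eq:rate}), for every fixed $m\ge1$,
\[
\sqrt n\,(\hat\rho_1,\ldots,\hat\rho_m)^T\toD N(0,\mathbf I_m).
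\]
\end{theorem}

The partial autocorrelation $\hat\pi_k$ is the last coordinate of $\mathbf R_k^{-1}(\hat\rho_1,\ldots,\hat\rho_k)^T$, where $\mathbf R_k=(\hat\rho_{|i-j|})_{i,j=1}^k$.

\begin{theorem}\label{thm:pacf}
Under (\ref{eq:ar}) and (\ref{eq:rate}), for every fixed $m\ge1$,
\[
\sqrt n\,(\hat\pi_1,\ldots,\hat\pi_m)^T\toD N(0,\mathbf I_m).
\]
\end{theorem}

For the rank tests, put
\[
\tilde r_t=\frac1n\sum_{s=1}^nI(\hat Z_s\le\hat Z_t),\qquad
\hat\gamma_k=\frac1n\sum_{t=k+1}^n(\tilde r_t-\tfrac12)(\tilde r_{t-k}-\tfrac12),
\]
with the factor $1/n$ in $\hat\gamma_k$ as in the Appendix of Cui et al.\ (2012). Let $\hat\gamma_k^*$ be the same statistic computed from $\hat Z_1^2,\ldots,\hat Z_n^2$.

\begin{theorem}\label{thm:rank}
Under (\ref{eq:ar}) and (\ref{eq:rate}), for every fixed $m\ge1$, each of the vectors $12\sqrt n\,(\hat\gamma_1,\ldots,\hat\gamma_m)^T$ and $12\sqrt n\,(\hat\gamma^*_1,\ldots,\hat\gamma^*_m)^T$ converges in distribution to $N(0,\mathbf I_m)$.
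\end{theorem}

\subsection{Goodness-of-fit testing}

By the continuous mapping theorem, each of
\[
n(n+2)\sum_{k=1}^m\frac{\hat\rho_k^2}{n-k},\quad
n(n+2)\sum_{k=1}^m\frac{\hat\pi_k^2}{n-k},\quad
144n\sum_{k=1}^m\hat\gamma_k^2,\quad
144n\sum_{k=1}^m(\hat\gamma_k^*)^2
\]
has a chi-square limit with $m$ degrees of freedom when the model is correct. The first two are the trimmed versions of the statistics of Ljung and Box (1978) and Monti (1994). The proof shows why no degrees of freedom are lost: estimating $\phi$ changes the rescaled, trimmed residuals by a total of only $o_p(\sqrt n)$.

\section{Appendix}

We first rescale the residuals. Proposition~\ref{prop:count} then removes the effect of estimating $\phi$, and Proposition~\ref{prop:exch} removes the effect of estimating the quantiles. Constants denoted by $C$ do not depend on $n$ or $t$.

Since $\alpha<2$, we can fix $\delta$ with $\alpha/2<\delta<\min(\alpha,1)$ and then $a$ with $1/(2\delta)<a<1/\alpha$. Thus $\eta_n=n^{1-a\delta}$ tends to infinity and is $o(\sqrt n)$. Substituting the series for $Y_{t-i}$ gives
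\[
\hat Z_t=(1+b_0)Z_t+\sum_{j\ne0}b_jZ_{t-j},\qquad
b_j=\sum_{i=1}^p(\phi_i-\hat\phi_i)\psi_{j-i}.
\]
Let $A_n$ be the event that $|b_0|\le1/2$ and $\max_i|\hat\phi_i-\phi_i|\le n^{-a}/2$. By (\ref{eq:rate}), $P(A_n)\to1$. Define $X_t=\hat Z_t/(1+b_0)$ on $A_n$, and $X_t=Z_t$ otherwise. None of our statistics changes when all residuals are multiplied by the same positive number, so it suffices to prove the theorems with $X_t$ in place of $\hat Z_t$. With $c_j=\sum_{i=1}^p|\psi_{j-i}|$, we have
\begin{equation}\label{eq:D}
|X_t-Z_t|\le D_t:=n^{-a}\sum_{j\ne0}c_j|Z_{t-j}|.
\end{equation}
The gain is that $D_t$ does not involve $Z_t$. On $[0,\infty)$ the function $z^\delta$ is subadditive and dominates $\min(1,z)$, so
\begin{equation}\label{eq:mean}
E\min(1,D_t)\le n^{-a\delta}E|Z_1|^\delta\sum_jc_j^\delta\le C\eta_n/n.
\end{equation}
If $W$ is any function of $\{Z_s:s\ne t\}$, then conditioning on these variables and using the bound on the density gives
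\begin{equation}\label{eq:near}
P(|Z_t-W|\le2D_t)\le E\min(1,4LD_t)\le C\eta_n/n.
\end{equation}

Let $q^L$ and $q^U$ be the $\lambda^L$- and $\lambda^U$-quantiles of $F$, and fix $K>\max(|q^L|,|q^U|)$. We compare the three vectors in $\mathbb R^n$ with coordinates
\begin{align*}
x_t&=X_t\,I\big(X_{(i_L)}<X_t<X_{(i_U)}\big),\\
y_t&=Z_t\,I\big(Z_{(i_L)}<Z_t<Z_{(i_U)},\ |Z_t|\le K\big),\\
g_t&=Z_t\,I\big(q^L<Z_t<q^U\big).
\end{align*}
As usual, $\|u\|_1=\sum_t|u_t|$ and $\|u\|_\infty=\max_t|u_t|$.

\begin{proposition}\label{prop:count}
$P(\|x\|_\infty\le K)\to1$ and $\|x-y\|_1=o_p(\sqrt n)$.
\end{proposition}

\begin{proof}
The $Z_t$ are almost surely distinct. For $1<i<n$, let
\[
H_i=\{1\le t\le n:|Z_t-Z_{(i)}|\le D_t\}.
\]
Except for the one index with $Z_t=Z_{(i)}$, the value $Z_{(i)}$ is either the $(i-1)$-th or the $i$-th order statistic of the sample with $Z_t$ left out. Applying (\ref{eq:near}) with each of these two as $W$ gives $E|H_i|\le1+2C\eta_n$, uniformly in $i$.

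Choose integers $d=d_n$ with $d/\eta_n\to\infty$ and $d=o(\sqrt n)$. For $i\in\{i_L,i_U\}$ put $J_i=[Z_{(i-d)},Z_{(i+d)}]$, and let $H$ be the union of the four sets $H_{i_L\pm d}$ and $H_{i_U\pm d}$. By Markov's inequality and the convergence of sample quantiles, with probability tending to one we have $|H|<d$ and both intervals $J_i$ lie in $[-K,K]$. We work on this event, on which the condition $|Z_t|\le K$ in $y_t$ is redundant.

If $t\notin H$, then by (\ref{eq:D}) the numbers $X_t$ and $Z_t$ lie strictly on the same side of each of the four endpoints. Hence, for $i\in\{i_L,i_U\}$,
\[
\#\{t:X_t\le Z_{(i-d)}\}\le i-d+|H|<i<i+d-|H|\le\#\{t:X_t\le Z_{(i+d)}\}.
\]
So $J_i$ contains $X_{(i)}$ as well as $Z_{(i)}$, whether or not the $X_t$ have ties. In particular $\|x\|_\infty\le K$.

At most $d+2(2d+1)\le7d$ indices have $t\in H$ or $Z_t\in J_{i_L}\cup J_{i_U}$. For every other index, $X_t$ and $Z_t$ lie outside each interval $J_i$ and on the same side of it, so they are both kept or both set to zero. Since $|x_t-y_t|\le2K$ for all $t$,
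\[
\|x-y\|_1\le14Kd+\sum_{t=1}^n\min(2K,D_t).
\]
The first term is $o(\sqrt n)$, and by (\ref{eq:mean}) the second has mean $O(\eta_n)=o(\sqrt n)$.
\end{proof}

It is immediate from its definition that $S_k$ is bilinear, that it is unchanged when a constant is added to all coordinates of either argument, and that
\begin{equation}\label{eq:holder}
\max\{|S_k(u,v)|,|S_k(v,u)|\}\le2\|u\|_1\|v\|_\infty.
\end{equation}
For exchangeable arguments and $k\ge1$, there is further cancellation.

\begin{proposition}\label{prop:exch}
For each $n$, let $(u_1,v_1),\ldots,(u_n,v_n)$ be exchangeable random pairs, bounded by a constant that does not depend on $n$. If $E|u_1|\to0$, then $S_k(u,v)$ and $S_k(v,u)$ are $o_p(\sqrt n)$ for each fixed $k\ge1$.
\end{proposition}

\begin{proof}
Reversing the order of the pairs turns $S_k(u,v)$ into $S_k(v,u)$, so we treat only the former. Subtracting its sample mean from $v$ preserves $S_k(u,v)$ and the hypotheses. We may therefore assume that $\sum_{t=1}^nv_t=0$ and that $|u_t|,|v_t|\le M$ for a constant $M$. Then $S_k(u,v)$ differs from $V=\sum_{t=k+1}^nu_tv_{t-k}$ by at most $kM^2$.

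Expand $EV^2=\sum_{s,t}E[u_su_tv_{s-k}v_{t-k}]$. At most $3n$ terms have $s-t\in\{0,k,-k\}$, and each of these is at most $M^3E|u_1|$. In every other term the four indices are distinct, so by exchangeability the term equals
\[
E[u_1u_2v_3v_4]=\frac{E[u_1u_2v_3(v_4+\cdots+v_n)]}{n-3}=-\frac{E[u_1u_2v_3(v_1+v_2+v_3)]}{n-3}.
\]
Hence $EV^2\le\{3n+3n^2/(n-3)\}M^3E|u_1|=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acf}]
The pairs $(y_t,g_t)$ are bounded by $K$. They are exchangeable, since permuting $Z_1,\ldots,Z_n$ permutes them in the same way. The sample quantiles converge and $P(Z_1\in\{q^L,q^U\})=0$, so $E|y_1-g_1|\to0$ by bounded convergence. By bilinearity,
\[
S_k(x,x)-S_k(g,g)=S_k(x-y,x)+S_k(y,x-y)+S_k(y-g,y)+S_k(g,y-g).
\]
The first two terms on the right are $o_p(\sqrt n)$ by (\ref{eq:holder}) and Proposition~\ref{prop:count}. The last two are $o_p(\sqrt n)$ for $k\ge1$ by Proposition~\ref{prop:exch}, and $o_p(n)$ for $k=0$ by (\ref{eq:holder}).

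What remains is classical. The $g_t$ are bounded and i.i.d., and their variance $\sigma^2$ is positive because $0<P(g_1=0)<1$. Put $\xi_t=g_t-Eg_t$. Then $S_0(g,g)/n\toP\sigma^2$, and $S_k(g,g)=\sum_{t=k+1}^n\xi_t\xi_{t-k}+O_p(1)$. For $w\in\mathbb R^m$, the variables $\xi_t\sum_{k=1}^mw_k\xi_{t-k}$ are strictly stationary, $m$-dependent, centered and uncorrelated, with variance $\sigma^4\sum_kw_k^2$. By the central limit theorem for $m$-dependent sequences (Brockwell and Davis (1991), Theorem~6.4.2), the sum of $n$ consecutive terms, divided by $\sqrt n$, has a centered normal limit with that variance. The Cram\'er--Wold device and the preceding paragraph now give
\begin{equation}\label{eq:clt}
n^{-1/2}\big(S_k(x,x)\big)_{k=1}^m\toD N(0,\sigma^4\mathbf I_m),\qquad n^{-1}S_0(x,x)\toP\sigma^2.
\end{equation}
Taking the ratio proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pacf}]
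Theorem~\ref{thm:acf} gives $\hat\rho_j=O_p(n^{-1/2})$ for $j\ge1$, and so $\mathbf R_k^{-1}=\mathbf I_k+O_p(n^{-1/2})$. Hence $\hat\pi_k=\hat\rho_k+O_p(1/n)$, and the limit is the one in Theorem~\ref{thm:acf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
This time take
\[
x_t=\frac1n\sum_{s=1}^nI(X_s\le X_t)-\frac12,\qquad
y_t=\frac1n\sum_{s=1}^nI(Z_s\le Z_t)-\frac12,\qquad
g_t=F(Z_t)-\frac12.
\]
All three are bounded by $1/2$. The indicators $I(X_s\le X_t)$ and $I(Z_s\le Z_t)$ can differ only if $s\ne t$ and $|Z_s-Z_t|\le2\max(D_s,D_t)$. By (\ref{eq:near}) this has probability at most $2C\eta_n/n$, so $E\|x-y\|_1\le2C\eta_n=o(\sqrt n)$. The pairs $(y_t,g_t)$ are exchangeable, and $E|y_1-g_1|\to0$ by the Glivenko--Cantelli theorem. The $g_t$ are i.i.d.\ with variance $1/12$. These are the only properties used to derive (\ref{eq:clt}), which therefore holds with $\sigma^2=1/12$.

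Since $\sum_{t=1}^ny_t=1/2$, we have $\sum_{t=1}^nx_t=o_p(\sqrt n)$. Thus $n\hat\gamma_k=S_k(x,x)+o_p(1)$, which proves the first assertion. The squared residuals have the same ranks as the absolute residuals, so for the second assertion we apply the same argument to $|X_t|$ and $|Z_t|$, with $F$ replaced by the distribution function of $|Z_1|$. The bound (\ref{eq:D}) still holds by the triangle inequality, and (\ref{eq:near}) holds with $2L$ in place of $L$.
\end{proof}

\section*{References}
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

{\sc Andrews, B., Calder, M., and Davis, R. A.} (2009) Maximum likelihood estimation for $\alpha$-stable autoregressive processes. {\em Ann. Statist.}, 37, 1946--1982.

{\sc Bouhaddioui, C. and Ghoudi, K.} (2012) Empirical processes for infinite variance autoregressive models. {\em J. Multivariate Anal.}, 107, 319--335.

{\sc Breidt, F. J., Davis, R. A., Lii, K.-S., and Rosenblatt, M.} (1991) Maximum likelihood estimation for noncausal autoregressive processes. {\em J. Multivariate Anal.}, 36, 175--198.

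{\sc Brockwell, P. J. and Davis, R. A.} (1991) {\em Time Series: Theory and Methods}, 2nd ed. New York: Springer.

{\sc Cui, Y., Wu, R., and Fisher, T. J.} (2012) Diagnostic tests for non-causal time series with infinite variance. arXiv:1209.4013.

{\sc H\'ajek, J.} (1961) Some extensions of the Wald--Wolfowitz--Noether theorem. {\em Ann. Math. Statist.}, 32, 506--523.

{\sc Hallin, M., Ingenbleek, J.-F., and Puri, M. L.} (1985) Linear serial rank tests for randomness against ARMA alternatives. {\em Ann. Statist.}, 13, 1156--1181.

{\sc Lee, S. and Ng, C. T.} (2010) Trimmed portmanteau test for linear processes with infinite variance. {\em J. Multivariate Anal.}, 101, 984--998.

{\sc Lin, J.-W. and McLeod, A. I.} (2008) Portmanteau tests for ARMA models with infinite variance. {\em J. Time Ser. Anal.}, 29, 600--617.

{\sc Ljung, G. M. and Box, G. E. P.} (1978) On a measure of lack of fit in time series models. {\em Biometrika}, 65, 297--303.

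{\sc Monti, A. C.} (1994) A proposal for a residual autocorrelation test in linear models. {\em Biometrika}, 81, 776--780.

{\sc Resnick, S. I.} (1997) Heavy tail modeling and teletraffic data. {\em Ann. Statist.}, 25, 1805--1869.

{\sc Wald, A. and Wolfowitz, J.} (1943) An exact test for randomness in the non-parametric case based on serial correlation. {\em Ann. Math. Statist.}, 14, 378--388.

{\sc Zolotarev, V. M.} (1986) {\em One-dimensional Stable Distributions}. Providence: American Mathematical Society.

\end{document}
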